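# Optimizing the Convergence Time of Quantum Consensus by Random Swaps: An Entanglement Threshold near $N=d^3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the discrete time model of quantum consensus, $N$ qudits of dimension $d$ are symmetrized by swapping at most one pair per step, drawn at random according to fixed edge weights. Earlier work optimizes the asymptotic rate of this algorithm. This paper optimizes the number of steps needed to come within a fixed trace distance of consensus from the worst initial state. For large $N$, uniformly in $d$, the minimum over all topologies and weights is $\frac N2\log\Lambda+O(N)$, and the complete graph attains it up to $O(N)$. For separable initial states, $\Lambda=\min\{N,\sqrt{Nd}\}$. For states entangled with an unrestricted reference system, $\Lambda=\min\{N,d\sqrt N\}$. For arbitrary states of an isolated network, $\Lambda$ is given explicitly and equals $\min\{N,\max(\sqrt{Nd},d^2)\}$ up to a factor $O(\log N)$. Hence, for $d=N^{\alpha+o(1)}$, entanglement inside the network delays consensus at leading order exactly when $1/3<\alpha<1$. The delay arises because part of the network can serve as a permutation-proof quantum memory for the rest.

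## 1 Introduction

A network of $N$ qudits is in consensus when its state is invariant under all permutations of the qudits. Mazzarella, Sarlette and Ticozzi [1] showed that random swaps along the edges of a connected graph lead to consensus. Shi, Dong, Petersen and Johansson [2] studied the continuous time version through its induced graphs.

Jafarizadeh [3] optimized the edge weights of the discrete time algorithm, using the proof of Aldous' conjecture [4]. His objective is the Second Largest Eigenvalue Modulus (SLEM), and he observed that its optimum depends on the dimension $d$ through the comparison of $N$ with $d^2$.

In this paper we ask how the *time* needed to reach consensus depends on $d$, and whether entangled states need longer than separable ones. The SLEM does not decide this. On the complete graph with weight $2/N^2$, which is the optimal weight of [3] for $N\le d^2$, the SLEM is $1-2/N$ for every $d$.

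The closest results on the time are classical. Random transpositions mix $N$ distinct cards in $\frac12N\log N$ steps [5]. With $d$ equally frequent types of card they need $\frac14N\log(Nd)$ steps; see Scarabotti [6] and, for the cutoff profile, Shen [7]. These results describe initial states in the computational basis. Cutoff for tensor powers of quantum channels is studied in [8], but the swap channel is not of that form.

It is also known that entanglement helps to identify an unknown permutation. Dimension about $N/e$ suffices without a reference system [9], and about $2\sqrt N$ with one [10]. Dimension $\lceil\sqrt N\rceil$ suffices for the parity [11].

We determine the optimal consensus time up to $O(N)$ steps, for fixed accuracy, large $N$, every $d$ and every size of reference system (Theorem 5.1). The optimization is over all graphs and all fixed nonnegative weights of total at most one. At leading order the answer is as follows.

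- Separable states behave like cards of $d$ types.
- With an unrestricted reference, qudits behave like cards of $d^2$ types.
- An isolated network follows the first law for $d\le N^{1/3}$ and the second for $d\ge N^{1/2}$. In between, it needs $(1+o(1))N\log d$ steps.

To our knowledge, neither the intermediate regime nor its threshold has appeared before.

For the lower bound, we entangle a small group of qudits with a noiseless subsystem [12] of the remaining ones. This subsystem survives every permutation. As in dense coding [13], it can then be used to recognize the qudits that have not moved.

For the upper bound, the main step is a moment inequality showing that no state does better than this by more than a constant factor in the number of recognizable qudits (Lemmas 4.3 and 4.4). We also need an auxiliary approximation of the random transposition walk. It is of the kind introduced by Jain and Sawhney [14] near time $\frac12N\log N$, and we prove it at the earlier times required here.

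Section 2 collects preliminaries, and Section 3 treats the classical walk. Section 4 defines the consensus time and bounds the effect of unmoved qudits. Section 5 solves the optimization problem, and Section 6 concludes.

## 2 Preliminaries

Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line. The notation $o(1)$ refers to $N\to\infty$, uniformly in the dimensions and the weights. The facts recalled below can be found in [15, 16, 17].

### 2.1 Measures on the Symmetric Group

We identify signed measures on $S_N$ with elements of the group algebra and put $\|\eta\|=\sum_g|\eta(g)|$. The uniform probability measure is $u$. The product of a function and a measure, as in $\chi u$, is pointwise.

**Definition 2.1 (Planted Cycles).** Let $\tau$ be a partition of $k\le N$. Choose a uniform $k$-subset of $\{1,\dots,N\}$, a uniform permutation of cycle type $\tau$ on it, and an independent uniform permutation of its complement. The law of the resulting permutation is $u_\tau$.

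**Definition 2.2 (Cycle Polynomials).** Let $y_\ell$ be a variable of degree $\ell$. On polynomials of degree at most $N$, define the linear map $\iota$ by $\iota(y_{\tau_1}y_{\tau_2}\cdots)=u_\tau$. For a permutation $\pi$ of a finite set, put
$$z(\pi)=\prod_{\text{cycles }c\text{ of }\pi}(y_{|c|}-1),$$
and extend $z$ linearly to the group algebra.

Let $\|P\|$ be the sum of the absolute values of the coefficients of a polynomial $P$. This norm is submultiplicative, and $\|\iota P\|\le\|P\|$.

### 2.2 Specht Modules & Characters

The Specht module $S^\nu$ has dimension $f_\nu$ and character $\chi_\nu$. The sum of all transpositions acts on it by $c(\nu)$, the sum of the contents of the boxes of $\nu$. Put $r_\nu=c(\nu)/\binom N2$. With $\nu'$ the conjugate partition,
$$\chi_{\nu'}=\operatorname{sgn}\chi_\nu,\qquad r_{\nu'}=-r_\nu,\qquad r_\nu\le\sum_i(\nu_i/N)^2.\tag{1}$$

Let $\nu=(N-j,\alpha)$ with $\alpha\vdash j\le N/2$. If $a_\ell$ counts the $\ell$-cycles of a permutation and $\tau$ has $k_\ell$ parts equal to $\ell$, then $u_\tau$ has density $\prod_\ell\ell^{k_\ell}k_\ell!\binom{a_\ell}{k_\ell}$ with respect to $u$. The classical formula for character polynomials [16, §I.7], [18] therefore reads
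$$\chi_\nu u=\iota\Big(\frac1{j!}\sum_{\pi\in S_j}\chi_\alpha(\pi)z(\pi)\Big).\tag{2}$$

Expanding the Jacobi–Trudi determinant along its first row gives $f_\nu=\sum_a(-1)^a\binom N{j-a}f_{\alpha/(1^a)}$. Here $f_{\alpha/(1^a)}$ is the multiplicity of the sign representation of $S_a$ in $S^\alpha$. Thus, for any set $F$ of size $j$,
$$f_\nu=\binom Nj\chi_\alpha(\kappa_F),\qquad
\kappa_F=\sum_{B\subseteq F}\frac{(-1)^{|B|}}{\prod_{i=1}^{|B|}(N-j+i)}\sum_{\pi\in\operatorname{Sym}(B)}\operatorname{sgn}(\pi)\,\pi .\tag{3}$$

### 2.3 Schur–Weyl Decomposition

Let $U_g$ permute the factors of $(\mathbb C^d)^{\otimes N}$. Then
$$(\mathbb C^d)^{\otimes N}=\bigoplus_\lambda S^\lambda\otimes V_\lambda,\qquad
\sum_\lambda(\dim V_\lambda)^2=\binom{N+d^2-1}{N}=:e^H.\tag{4}$$
Here $\lambda\vdash N$ has at most $d$ rows, and $U_g$ acts only on $S^\lambda$. For a connected network, $e^H$ is also the number of connected components of the classical consensus problem derived in [3].

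## 3 Classical Random Transpositions

Let $g_s$ be the product of $s$ independent uniform transpositions, and let $q_s$ be its law. Let $\Gamma_s$ be the multigraph with these transpositions as edges.

Call a component of $\Gamma_s$ *regular* if it is an isolated vertex, or two vertices joined by exactly one edge. Let $k_1$ and $k_2$ count the two kinds, and put $v_s=\mathbb E\,u_{(2^{k_2},1^{k_1})}$. Write $\omega=1/\binom N2$. For large $N$ and $s\le N\log N$,
$$\mathbb Ek_1=N(1-2/N)^s\le Ne^{-2s/N},\qquad
\mathbb Ek_2=s\big(1-\omega(2N-3)\big)^{s-1}\le2se^{-4s/N}.\tag{5}$$

**Lemma 3.1.** Uniformly for $\frac14N\log N+15N\le s\le N\log N$,
$$\|q_s-(1+(-1)^s\operatorname{sgn})v_s\|=o(1).$$

*Proof.* Put $J=\lfloor N/10\rfloor$ and $K=N^{2/3}$.

*Step 1: truncation.* We have $q_s=\sum_\nu f_\nu r_\nu^s\chi_\nu u$. Let $\tilde q$ be the sum of the terms with $\nu_1\ge N-J$. By (1), their conjugates contribute $(-1)^s\operatorname{sgn}\tilde q$. By Cauchy–Schwarz and (1), the remainder has squared norm at most $2\sum f_\nu^2r_\nu^{2s}$, where the sum is over $\nu_1<N-J$ and $r_\nu\ge0$. For these partitions $r_\nu\le0.9$.

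Write $\nu_2=\beta N$ and $N-\nu_1-\nu_2=xN$. Choosing first the entries of the top two rows of a tableau gives
$$f_\nu\le3^N\sqrt{(xN)!}\le3^NN^{xN/2}.$$
By (1), $r_\nu\le(1-x-\beta)^2+\beta^2+\beta x$. This is convex in $\beta\in[0,(1-x)/2]$, so
$$r_\nu\le\max\{(1-x)^2,(1-x)/2\}\le e^{-2x}.$$
Hence $f_\nu r_\nu^s\le3^N0.9^{15N}$. There are at most $2^N$ partitions, and $18\cdot0.9^{30}<1$, so the remainder is $o(1)$. It remains to prove $\|\tilde q-v_s\|=o(1)$.

*Step 2: an exact formula.* Call a set *closed* if it is a union of components. Let $|F|=j$. The element $\mathbb E[\mathbf 1\{F\text{ closed in }\Gamma_m\}\,g_m|_F]$ is central in the group algebra of $\operatorname{Sym}(F)$. It acts on $S^\alpha$ by
$$\Big(\omega\tbinom{N-j}2+\omega c(\alpha)\Big)^m=(r_\nu+\omega j)^m,\qquad\nu=(N-j,\alpha).$$
Expand $r_\nu^s=((r_\nu+\omega j)-\omega j)^s$, and use (2), (3) and the column orthogonality of characters. This gives $\tilde q=\iota Q$, where
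$$Q=\sum_{b=0}^s\binom sb(-\omega)^b\;\mathbb E_{s-b}\sum_{F\text{ closed},\ |F|\le J}|F|^b\,z(\kappa_F\,g|_F).\tag{6}$$
Under $\mathbb E_m$, the graph and the permutation $g$ are those at time $m$.

*Step 3: unlikely graphs.* A given $k$-set is closed in $\Gamma_m$ with probability $\theta_k^m$, where $\theta_k=1-\omega k(N-k)$. For $k\le2J$,
$$(\theta_k+\omega k)^s\le e^{-\omega sk(N-1-k)}\le N^{-3k/8}.\tag{7}$$

Let $A$ be the union of the components of size at most $J$. If $|A|>K$, every $F$ in (6) lies in a closed set of size in $(K,2J]$, obtained by adding components of $A$ if necessary. Also $\|\kappa_F\|\le2$, so $\|z(\kappa_Fg|_F)\|\le2^{|F|+1}$. The event $|A|>K$ therefore contributes to (6) a polynomial of norm at most
$$2\sum_{K<k\le2J}\binom Nk3^k(\theta_k+\omega k)^s\le2\sum_{k>K}(3eN^{-1/24})^k=o(1).$$
The same sum bounds $\mathbb P_s(|A|>K)$.

Let $A'\subseteq A$ be the union of the components in $A$ that are not regular. If $|A'|=k$, then $A'$ is closed and contains at least $l=\lceil2k/3\rceil$ edges. For $1\le k\le K$, (7) and $\theta_k\ge1/2$ give
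$$\mathbb P_{s-b}(|A'|=k)\le\binom Nk\binom sl\Big(\omega\tbinom k2\Big)^l\theta_k^{s-b-l}\le2^b\big(CN^{-1/24}\log N\big)^k.$$
Consequently
$$\mathbb E_{s-b}\big[3^{|A'|};\,0<|A'|\le K\big]\le2^b\,o(1).\tag{8}$$

*Step 4: resummation.* Suppose $|A|\le K$. The sets in (6) are then exactly the closed subsets of $A$. For $B\subseteq A$ with $|B|=a$, $\pi\in\operatorname{Sym}(B)$ and $m\ge0$, we claim that
$$\Big\|\sum_{F\text{ closed},\ B\subseteq F\subseteq A}|F|^mz(\pi g|_F)\Big\|\le(2K)^m\,2^a\,3^{|A'|}.\tag{9}$$

To see this, write $|F|^m$ as the number of tuples $(i_1,\dots,i_m)\in F^m$. Fix one of the at most $K^m$ tuples in $A^m$, and let $F_0$ be the smallest closed set containing it and $B$. The sum over closed $F\supseteq F_0$ equals
$$z(\pi g|_{F_0})\prod_{\mathcal C}\big(1+z(g|_{\mathcal C})\big),$$
where $\mathcal C$ runs over the components in $A\setminus F_0$.

A regular component gives the factor $y_1$ or $y_2$, of norm one. Any other component gives a factor of norm at most $3^{|\mathcal C|}$. Each cycle of $\pi g|_{F_0}$ meets $B$, or lies in $A'$, or is a regular component containing some $i_k$. So there are at most $a+m+|A'\cap F_0|$ such cycles, and (9) follows.

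The function $\phi(j)=j^b/\prod_{i=1}^a(N-j+i)$ is a power series in $j$ with nonnegative coefficients. Hence (9) also holds with $\phi(|F|)$ and $\phi(2K)$ in place of $|F|^m$ and $(2K)^m$. There are at most $K^a$ pairs $(B,\pi)$ with $|B|=a$. By (8), the terms of (6) with given $(a,b)$ and with $|A|\le K$ contribute norm at most
$$2\,(4Ks\omega)^b\Big(\frac{2K}{N-2K}\Big)^a.$$
The sum of these bounds over $(a,b)\ne(0,0)$ is $o(1)$.

The term $(a,b)=(0,0)$ is $\mathbb E_s[\prod_{\mathcal C\subseteq A}(1+z(g|_{\mathcal C}));\,|A|\le K]$. When $A'$ is empty, the product is $y_1^{k_1}y_2^{k_2}$. Step 3 now gives $\|Q-\mathbb E\,y_1^{k_1}y_2^{k_2}\|=o(1)$, and applying $\iota$ completes the proof. ∎

A small probability of idling removes the parity term.

**Lemma 3.2.** Let $\mu=(1-W)\,\mathrm{id}+Wq_1$ with $0<W\le1-1/N$. Suppose that
$$\tfrac14N\log N+16N\le tW\le N\log N-N,$$
and let $p_s$ be the Binomial$(t,W)$ probabilities. Then
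$$\sum_{|s-tW|>N}p_s=o(1),\qquad\Big\|\mu^t-\sum_sp_sv_s\Big\|=o(1).$$

*Proof.* The first claim is Chebyshev's inequality. Since $\mu^t=\sum p_sq_s$, Lemma 3.1 reduces the second to bounding
$$\Big\|\sum_s(-1)^sp_sv_s\Big\|\le\frac12\sum_s|p_s-p_{s+1}|+\frac12\sum_sp_s\|v_s-v_{s+1}\|.$$
The first term is at most $\max_sp_s$ by unimodality. This is $o(1)$ because the variance $tW(1-W)$ is at least $\frac14\log N$.

The pair $(k_1,k_2)$ changes only when the next edge touches a regular component. Thus $\|v_s-v_{s+1}\|\le\frac4N\mathbb E(k_1+2k_2)$, which is $o(1)$ for $|s-tW|\le N$ by (5). ∎

## 4 Discrete Time Quantum Consensus

### 4.1 Evolution of the Network & Consensus Time

Let $d\ge2$. Give the edges of a graph on $\{1,\dots,N\}$ weights $w_{jk}\ge0$ with total $0<W\le1$. The state update equation of [1, 3] is
$$\rho(t+1)=(1-W)\rho(t)+\sum_{\{j,k\}}w_{jk}\,U_{(jk)}\,\rho(t)\,U_{(jk)}^\dagger .\tag{10}$$
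The condition $W\le1$ makes (10) a probabilistic mixture of unitaries.

We allow the network to be entangled with a reference system $\mathbb C^R$, on which permutations act trivially. Write $\eta\cdot X=\sum_g\eta(g)U_gXU_g^\dagger$. The consensus state of an initial state $\rho$ is $\rho^*=u\cdot\rho$.

**Definition 4.1 (Consensus Time).** For a class of initial states, put
$$D(t)=\sup_{\rho}\tfrac12\|\rho(t)-\rho^*\|_1,\qquad T(\varepsilon)=\inf\{t:D(t)\le\varepsilon\},$$
where $\|\cdot\|_1$ is the trace norm. We consider the following classes, each with a parameter $h$.

| Class of initial states | $h$ |
|---|---|
| Fully separable states of the $N$ qudits | $0$ |
| All states, with a reference of dimension $R$ | $H+\log R$ |
| All states, with an unrestricted reference | $\infty$ |

The isolated network is the case $R=1$. For the last class, $2D(t)$ is the diamond norm distance to the symmetrizing channel.

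**Definition 4.2 (Effective Size).** Let $x_h\ge\sqrt{Nd}$ be the solution of $x\log(x/\sqrt{Nd})=h$, with $x_\infty=\infty$. Put
$$\Lambda=\min\{N,\ d\sqrt N,\ x_h\}.\tag{11}$$

In every case $N\min(d,N)\le\Lambda^2\le N^2$.

### 4.2 Partial Symmetrization

For a set $F$ of $r$ qudits, let $E_F$ be the average over the permutations that fix $F$ pointwise. Write $E=E_\emptyset$ and $\rho_F=E_F\rho$.

By (4) and the branching rule, the state space decomposes under these permutations as
$$\bigoplus_\gamma S^{\nu}\otimes(V_\lambda\otimes\mathbb C^R).$$
Here $\gamma$ runs over the chains of $r$ box removals, from a partition $\lambda$ in (4) to a partition $\nu\vdash N-r$. All these partitions have at most $d$ rows. So at most $d^r$ chains start at a given $\lambda$, and at most $d^r$ end at a given $\nu$.

Let $Z_F$ act as $f_\nu$ on the summand $\gamma$. Put $Z=Z_\emptyset$ and $Y_F=ZZ_F^{-1}$. These operators lie in the image of the group algebra, so they commute with $\rho^*$. They are also fixed by $E_F$.

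**Lemma 4.1.** For every state $\rho$:

(a) $\rho_F$ commutes with $Z_F$, and $\rho_F\le Z_F^{-1}$;

(b) $\rho_F\le d^rY_F\rho^*$;

(c) the average of $Y_F$ over all $r$-sets $F$ is at most $d^rI$.

*Proof.* By Schur's lemma, $\rho_F=\bigoplus_\nu f_\nu^{-1}I\otimes X_\nu$ with $X_\nu\ge0$ and $\sum\operatorname{tr}X_\nu=1$. This gives (a).

Let $P_\gamma$ project onto the summand $\gamma$. A positive matrix with $m$ diagonal blocks is at most $m$ times its block diagonal part. Applying this for each $\nu$ gives $\rho_F\le d^r\sum_\gamma P_\gamma\rho_FP_\gamma$. Now $P_\gamma\rho_FP_\gamma=f_\nu^{-1}I\otimes X_\gamma$, where $X_\gamma=\operatorname{tr}_{S^\nu}(P_\gamma\rho P_\gamma)\ge0$. On the same summand, $\rho^*$ equals $f_\lambda^{-1}I\otimes\sum_{\gamma'}X_{\gamma'}$, summed over the chains starting at $\lambda$. This gives (b).

The average in (c) is central. Its normalized trace on $S^\lambda$ is the number of chains starting at $\lambda$. ∎

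**Lemma 4.2.** For $N\ge4$, $\ell\in\{1,2\}$, any reference and any state $\rho$,
$$\|(u_{(\ell)}-u)\cdot\rho\|_1\le d^\ell\sqrt{2/(N-1)}.$$

*Proof.* By continuity assume $\rho>0$. We use the quantum $\chi^2$ inner product [19]
$$\langle X,X'\rangle=\operatorname{tr}\big(X^\dagger(\rho^*)^{-1/2}X'(\rho^*)^{-1/2}\big).$$
It is permutation invariant, and Hölder's inequality gives $\|X\|_1^2\le\langle X,X\rangle$.

The central element $u_{(1^\ell)}$ is the average of $E_F$ over $|F|=\ell$. It acts on $S^\nu$ by a scalar $e_\nu$, the dimension of the $S_{N-\ell}$-invariant subspace divided by $f_\nu$. By the branching rule, the nonzero values for $\nu\ne(N)$ are $\frac1{N-1}$ when $\ell=1$, and $\frac2{N-1},\frac2{N(N-3)},\frac2{(N-1)(N-2)}$ when $\ell=2$.

The element $u_{(2)}$ is the average of $(ij)E_{\{i,j\}}$, so it acts by a scalar of modulus at most $e_\nu$. In both cases,
$$\|(u_{(\ell)}-u)\cdot\rho\|_1^2\le\frac2{N-1}\langle\rho,u_{(1^\ell)}\cdot\rho\rangle=\frac2{N-1}\operatorname*{avg}_{|F|=\ell}\langle\rho_F,\rho_F\rangle .$$
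By Lemma 4.1(b), $\langle\rho_F,\rho_F\rangle\le d^\ell\operatorname{tr}(\rho Y_F)$. By Lemma 4.1(c), the average is at most $d^{2\ell}$. ∎

### 4.3 Effect of One Unmoved Qudit

Lemma 4.2 does not use the size of the reference. To use it, we pass from second moments to high moments. The next lemma holds for any finite-dimensional unitary representation of $S_N$, $N\ge2$.

**Lemma 4.3.** Let $\rho$ be a state and $\sigma>0$ a permutation-invariant operator. Let $h\ge2$ and $x\ge a>0$ satisfy $x\log(x/a)\ge h$. Suppose that
$$\operatorname{tr}\sigma\cdot r!\sum_{|F|=r}\operatorname{tr}(\rho_F\sigma^{-1}\rho_F)\le e^ha^{2r}\qquad(1\le r\le N).\tag{12}$$
Then $\|(u_{(1)}-u)\cdot\rho\|_1\le9x/N$.

*Proof.* Let $O$ be Hermitian with $\|O\|_\infty\le1$, and put $O_i=(E_{\{i\}}-E)O$. By duality it suffices to prove $\operatorname{tr}(\rho\sum_iO_i)\le9x$.

*A Bessel inequality.* Each $E_{\{i\}}-E$ is a self-adjoint idempotent of the group algebra. The character of $(N-1,1)$ is the number of fixed points minus one. Hence these idempotents sum to $\frac N{N-1}\Pi$, where $\Pi$ is the central idempotent of $(N-1,1)$. Permutations preserve the operator-valued form $E(X^\dagger X')$, so
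$$\sum_iE(O_i^2)=\frac N{N-1}E\big(O\,(\Pi\cdot O)\big)\le\frac N{N-1}E(O^2)\le2I.$$

The positive operator $g\cdot O_i^2$ depends only on $g(i)$. Thus $E(O_i^2)$ is an average of $N$ positive operators. For $i\notin B$, $E_B(O_i^2)$ is the average of $N-|B|$ of them. Therefore, for $|B|<N$,
$$\sum_{i\notin B}E_B(O_i^2)\le\frac{2N}{N-|B|}\,I.\tag{13}$$

*Expansion in words.* Choose an even $n$ with $h\le n\le2h$. By Jensen's inequality,
$$\Big(\operatorname{tr}\rho\sum_iO_i\Big)^n\le\sum_{i_1,\dots,i_n}\operatorname{tr}(\rho M),\qquad M=O_{i_n}\cdots O_{i_1}.$$
Group the words by their pattern of equal indices. There are at most $\binom nrr^{n-r}$ patterns with $r$ distinct indices. The words of one such pattern correspond to the ordered $r$-tuples of distinct qudits.

If $F$ is the set of indices of $M$, then $E_FM=M$. Hence
$$|\operatorname{tr}(\rho M)|^2=|\operatorname{tr}(\rho_FM)|^2\le\operatorname{tr}(\rho_F\sigma^{-1}\rho_F)\,\operatorname{tr}(M\sigma M^\dagger).\tag{14}$$

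We sum the last factor over the words of one pattern, one letter at a time. Put $X_k=O_{i_k}\cdots O_{i_1}\sigma O_{i_1}\cdots O_{i_k}$ and $B=\{i_1,\dots,i_k\}$. Then $X_k\ge0$, $E_BX_k=X_k$ and $\operatorname{tr}X_{k+1}=\operatorname{tr}(O_{i_{k+1}}^2X_k)$.

- If $i_{k+1}$ repeats an earlier index, the pattern determines it, and $\operatorname{tr}X_{k+1}\le4\operatorname{tr}X_k$.
- If it is new, (13) bounds the sum over $i_{k+1}\notin B$ by $\frac{2N}{N-|B|}\operatorname{tr}X_k$.

Since $N(N-1)\cdots(N-r+1)\ge(N/e)^r$, the total is at most $4^{n-r}(2e)^r\operatorname{tr}\sigma\le6^n\operatorname{tr}\sigma$. By (12), (14) and Cauchy–Schwarz, one pattern contributes at most $e^{h/2}6^{n/2}a^r$. Therefore
$$\Big(\operatorname{tr}\rho\sum_iO_i\Big)^n\le(2\sqrt{6e})^n\max_{1\le r\le n}r^{n-r}a^r.$$

If $r\le x$, then $r^{n-r}a^r\le x^n$. If $r=yx$ with $y>1$, then
$$r^{n-r}a^r\le x^ny^n(a/x)^{xy}\le x^n(y^2e^{-y})^h\le x^n.$$
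Finally, $2\sqrt{6e}<9$. ∎

**Lemma 4.4.** (a) For every state with a reference of dimension $R$,
$$\|(u_{(1)}-u)\cdot\rho\|_1\le9\,x_{H+\log R}/N.$$

(b) For every fully separable state,
$$\|(u_{(1)}-u)\cdot\rho\|_1\le36\sqrt{Nd}/N.$$

*Proof.* (a) Take $\sigma=Z^{-1}$. By (4), $\operatorname{tr}\sigma=R\sum_\lambda\dim V_\lambda\le Re^H$. By Lemma 4.1(a),
$$\operatorname{tr}(\rho_FZ\rho_F)=\operatorname{tr}(Z\rho_F^2)\le\operatorname{tr}(ZZ_F^{-1}\rho_F)=\operatorname{tr}(Y_F\rho).$$
Lemma 4.1(c) now gives (12) with $a=\sqrt{Nd}$ and $h=H+\log R\ge\log10>2$.

(b) By convexity, let $\rho=\bigotimes_i|\psi_i\rangle\langle\psi_i|$. Replace $\mathbb C^d$ by the span of the $\psi_i$. Put $\Sigma=\sum_i|\psi_i\rangle\langle\psi_i|$ and $\sigma=(\Sigma/N)^{\otimes N}$, which has trace one. Define
$$G_{kl}=\langle\psi_k|\Sigma^{-1}|\psi_l\rangle\,\langle\psi_l|\psi_k\rangle .$$
The matrix $G$ is the entrywise product of a projection of rank at most $d$ and a positive semidefinite matrix with unit diagonal. By the Schur product theorem, $0\le G\le I$. Also $\operatorname{tr}G\le d$.

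Let $m=N-r$, and let $G'$ be the principal submatrix of $G$ on the complement of $F$. Direct expansion gives
$$\operatorname{tr}(\rho_F\sigma^{-1}\rho_F)=\Big(\prod_{i\in F}NG_{ii}\Big)\frac{N^m}{m!}\operatorname{per}G'.$$

We estimate the permanent following Han and Niles-Weed [20], who treat classical permutation mixtures. Let $\zeta$ be a circular complex Gaussian vector with covariance $G'$. For $m\ge1$ and $0<\beta<1$, Wick's formula and the arithmetic–geometric mean inequality give
$$\operatorname{per}G'=\mathbb E\prod_k|\zeta_k|^2\le\frac{\mathbb E\|\zeta\|_2^{2m}}{m^m}\le\frac{m!}{m^m\beta^m}\,\mathbb Ee^{\beta\|\zeta\|_2^2}=\frac{m!}{m^m\beta^m\det(I-\beta G')}.$$

Since $1-\beta y\ge(1-\beta)^y$ on $[0,1]$, the determinant is at least $(1-\beta)^d$. Take $\beta=N/(N+d)$, and use $\log(1+y)\le\sqrt y$ and $(N/m)^m\le e^r$. This yields
$$\frac{N^m}{m!}\operatorname{per}G'\le e^{r+2\sqrt{Nd}},$$
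which also holds for $m=0$. So (12) holds with $a=\sqrt{eNd}$ and $h=2\sqrt{Nd}$, and $x=4\sqrt{Nd}$ is admissible. ∎

### 4.4 Effect of Several Short Cycles

**Lemma 4.5.** Let $N$ be large and $\tau=(2^{k_2},1^{k_1})$. For every state in one of the classes of Definition 4.1,
$$\|(u_\tau-u)\cdot\rho\|_1\le Ck_1\frac\Lambda N+Ck_2\min\Big\{1,\frac{d^2}{\sqrt N}\Big\}.$$

*Proof.* The left side is at most $2$ and $\Lambda\ge\sqrt N$, so we may assume $k_1,k_2\le\sqrt N$.

Add the parts of $\tau$ one at a time, beginning with those of size one. When a part $\ell$ is added, condition on the set $A$ already used and on its permutation. The increment is then $u_{(\ell)}-u$ on the other $N'\ge N/2$ qudits. We count the qudits of $A$ as part of the reference.

By Lemma 4.2, the increment has trace norm at most $C\min\{1,d^\ell/\sqrt N\}$. It remains to bound it by $Cx_h/N$ when $\ell=1$ and $h<\infty$.

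For product states this is Lemma 4.4(b), and separable states follow by convexity. In the other case, the enlarged reference has dimension at most $Rd^{\sqrt N}$. Since $H$ increases with the number of qudits, the new parameter is at most $h+\sqrt N\log d\le h+x_h$. Moreover,
$$ex_h\log\big(ex_h/\sqrt{N'd}\big)\ge h+x_h .$$
Lemma 4.4(a) therefore bounds the increment by $9ex_h/N'$. ∎

## 5 Optimization of the Consensus Time

**Theorem 5.1.** For every $\varepsilon\in(0,1)$ there are constants $C_\varepsilon$ and $N_\varepsilon$ with the following property. Let $N\ge N_\varepsilon$ and $d\ge2$, take any class in Definition 4.1, and let $\Lambda$ be given by (11).

(i) For every graph and all nonnegative weights with total $0<W\le1$,
$$T(\varepsilon)\ge\frac N{2W}(\log\Lambda-C_\varepsilon).$$

(ii) For the complete graph with equal weights $0<w\le2/N^2$,
$$T(\varepsilon)\le\frac N{2W}(\log\Lambda+C_\varepsilon).$$

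In particular, the minimum of $T(\varepsilon)$ over all such graphs and weights is $\frac N2\log\Lambda+O_\varepsilon(N)$. The complete graph with $w=2/N^2$ attains it up to $O_\varepsilon(N)$.

### 5.1 Arbitrary Topologies

We first construct states in which unmoved qudits can be recognized.

**Lemma 5.2.** Let $N$ be large, and let $\mathcal I$ be any set of $n=\lfloor\Lambda/100\rfloor$ vertices. There are a state $\rho$ in the given class and a measurement with outcome $\xi\in\{0,\dots,n\}$ such that:

(a) on $g\cdot\rho$, the outcome is surely at least the number of fixed points of $g$ in $\mathcal I$;

(b) on $\rho^*$, $\mathbb E\xi\le2$.

*Proof.* Put
$$d_1=\lfloor d/2\rfloor,\qquad L=\min\Big\{d_1,\ \max\Big(1,\Big\lfloor\frac{\Lambda^2}{Nd}\Big\rfloor\Big)\Big\},\qquad b=\lfloor d_1/L\rfloor .$$
Since $\Lambda^2/(Nd)\le d\le3d_1$, we have $L\ge\Lambda^2/(3Nd)$. Also $bL\ge d/6$, so
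$$bL^2\ge\Lambda^2/(18N).\tag{15}$$

Choose orthogonal subspaces $\mathcal U\cong\mathbb C^b\otimes\mathbb C^L$ and $\mathcal V\cong\mathbb C^{d'}$ of $\mathbb C^d$, where $d'=\lceil d/2\rceil$. The qudits in $\mathcal I$ will lie in $\mathcal U$, and the other $N'=N-n$ qudits in $\mathcal V$.

*The memory.* We need registers $\mathcal M_i\cong\mathbb C^L$, $i\in\mathcal I$, that can be recovered after any permutation. If $L=1$, nothing is needed, and we put the qudits outside $\mathcal I$ in a product state. This covers the separable class, where $\Lambda\le\sqrt{Nd}$.

Let $L\ge2$. Then $\sqrt{2Nd}\le\Lambda\le x_h$, and
$$n\log L\le\frac\Lambda{50}\log\frac\Lambda{\sqrt{Nd}}\le\frac h{50}.$$
If the reference is unrestricted, or if $\log R\ge H$, the registers fit in the reference.

Otherwise $h\le2H$, and we place them inside the network. From $x_h\ge\sqrt{2Nd}$ we get $H\ge\sqrt{Nd}/5$. Since $H\le d^2\log(N+1)$, both $d$ and $H/\sqrt N$ tend to infinity with $N$ in this case.

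The function $\Phi(x,y)=\log\binom{x+y}x$ is symmetric and increasing. It satisfies $\Phi(x,ky)\le k\Phi(x,y)$ for integers $k\ge1$, because $\binom{x+y}x=\prod_{i\le x}(1+y/i)$. We have $N\le2N'$, and $d^2-1\le5(d'^2-1)$ for $d\ge4$. Hence $\Phi(N',d'^2-1)\ge H/10$.

There are at most $e^{3\sqrt N}$ partitions of $N'$. By (4), some summand $S^\lambda\otimes V_\lambda$ of $\mathcal V^{\otimes N'}$ therefore has
$$\log\dim V_\lambda\ge\frac H{20}-\frac32\sqrt N\ge\frac H{25}\ge n\log L.$$
We embed $\bigotimes_i\mathcal M_i$ in $V_\lambda$ and fix a unit vector in $S^\lambda$.

*The state.* Give each $i\in\mathcal I$ a colour $c_i\in\{1,\dots,b\}$, using each colour at most $\lceil n/b\rceil$ times. Prepare the factor $\mathbb C^b$ of qudit $i$ in the state $|c_i\rangle$. Prepare its factor $\mathbb C^L$ and the register $\mathcal M_i$ in the standard maximally entangled state.

*The measurement.* First test at every vertex whether the qudit lies in $\mathcal V$. On $g\cdot\rho$ the answers are deterministic, so the state is not disturbed. List the $N'$ qudits found in $\mathcal V$ in the order of their vertices. They are the original ones in a permuted order, and this permutation acts only on $S^\lambda$. So the registers are intact, wherever they were stored.

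At each vertex $i\in\mathcal I$ whose qudit is not in $\mathcal V$, test for the colour $c_i$ together with the maximally entangled state with $\mathcal M_i$. These tests act on disjoint tensor factors. Let $\xi$ be the number that succeed.

A fixed point of $g$ in $\mathcal I$ passes surely, which gives (a). A different qudit of the same colour passes with probability $1/L^2$, because its factor $\mathbb C^L$ and $\mathcal M_i$ are independent and maximally mixed. All other qudits fail. For uniform $g$, (15) gives
$$\mathbb E\xi\le\frac nN\Big(1+\frac n{bL^2}\Big)\le2.\qquad∎$$

*Proof of Theorem 5.1(i).* Let $\delta_i=\sum_jw_{ij}$, and let $\mathcal I$ consist of the $n$ vertices of smallest degree. Their average degree is at most $2W/N$, and each has degree at most $4/N$.

Let $\xi_0$ count the vertices of $\mathcal I$ that take part in no swap during the first $t$ steps. Suppose $t\le\frac N{2W}(\log\Lambda-c)$ with $c\ge0$. By convexity, for large $N$,
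$$m:=\mathbb E\xi_0=\sum_{i\in\mathcal I}(1-\delta_i)^t\ge n(1-2W/N)^t\ge e^c/400.$$

Take $i\ne j$ in $\mathcal I$ with $\delta_i\le\delta_j$. The covariance of their indicators is at most
$$(1-\delta_i-\delta_j+w_{ij})^t-(1-\delta_i-\delta_j)^t\le\frac{w_{ij}}{\delta_j}(1-\delta_i)^t\le\frac{w_{ij}}{\delta_i}(1-\delta_i)^t.$$
The first inequality is convexity in $w_{ij}\in[0,\delta_j]$, and the bounds are read as zero when $w_{ij}=0$. Summing gives $\operatorname{Var}\xi_0\le3m$.

Now use the state and the measurement of Lemma 5.2. On $\rho(t)$, the event $\xi\ge m/2$ has probability at least $1-12/m$, by Chebyshev's inequality. On $\rho^*$ it has probability at most $4/m$, by Markov's inequality. Thus
$$D(t)\ge1-6400\,e^{-c},$$
which exceeds $\varepsilon$ when $c$ is large in terms of $\varepsilon$. ∎

### 5.2 Complete Graph Topology

*Proof of Theorem 5.1(ii).* Here $W\le1-1/N$ and $\rho(t)=\mu^t\cdot\rho$, with $\mu$ as in Lemma 3.2. Fix $c\ge32$ and let $t=\lceil\frac N{2W}(\log\Lambda+c)\rceil$. Since $\sqrt N\le\Lambda\le N$, Lemma 3.2 applies for large $N$. It gives
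$$\|\rho(t)-\rho^*\|_1\le\max_{|s-tW|\le N}\|(v_s-u)\cdot\rho\|_1+o(1).$$
For these $s$, (5) gives
$$\mathbb Ek_1\le e^{2-c}\frac N\Lambda,\qquad\mathbb Ek_2\le\frac{2N\log N}{\Lambda^2}\le\frac{2\log N}{\min(d,N)}.$$
Apply Lemma 4.5, and use $\min\{1,d^2/\sqrt N\}\le\min\{1,d/N^{1/4}\}$. We obtain
$$2D(t)\le Ce^{-c}+CN^{-1/4}\log N+o(1).$$
Choosing first $c$ and then $N$ large in terms of $\varepsilon$ gives $D(t)\le\varepsilon$. ∎

For $w=2/N^2$ we have $W=1-1/N$, and the last assertion of the theorem follows. The two bounds also show that the complete graph has a cutoff with window $O(N/W)$ for each class.

### 5.3 Optimal Consensus Times

For separable states, $\Lambda=\min\{N,\sqrt{Nd}\}$. For an unrestricted reference, $\Lambda=\min\{N,d\sqrt N\}$.

For the isolated network we use
$$\min(N,d^2-1)\log2\le H\le d^2\log(N+1).$$
The definition of $x_h$ gives $\sqrt{Nd}\le x_h\le\max(e\sqrt{Nd},h)$, and $x_h\ge h/\log h$ for $h\ge e$. Hence $\Lambda$ is within a factor $O(\log N)$ of $\min\{N,\max(\sqrt{Nd},d^2)\}$. Table 1 lists the resulting leading terms.

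**Table 1.** Limit of the optimal $T(\varepsilon)/(N\log N)$ for $d=N^{\alpha+o(1)}$ and fixed $\varepsilon\in(0,1)$.

| Initial states | $0\le\alpha\le\frac13$ | $\frac13\le\alpha\le\frac12$ | $\frac12\le\alpha\le1$ | $\alpha\ge1$ |
|---|---|---|---|---|
| Separable | $\frac{1+\alpha}4$ | $\frac{1+\alpha}4$ | $\frac{1+\alpha}4$ | $\frac12$ |
| All, isolated network | $\frac{1+\alpha}4$ | $\alpha$ | $\frac12$ | $\frac12$ |
| All, unrestricted reference | $\frac{1+2\alpha}4$ | $\frac{1+2\alpha}4$ | $\frac12$ | $\frac12$ |

For qubits, all three optimal times are $\frac14N\log N+O_\varepsilon(N)$.

## 6 Conclusion

For the discrete time swap algorithm with fixed nonnegative weights, fixed accuracy and large $N$, we have determined the optimal consensus time up to $O(N)$ steps. The complete graph with weight $2/N^2$ is optimal to this precision for every $d$ and for each class of initial states considered. Its SLEM does not depend on $d$, but its consensus time does.

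The dependence is governed by the amount of quantum memory that survives permutations. An isolated network has the same optimal time, up to $O(N)$, as one supplied with a reference of dimension $e^H$. For $d=N^{\alpha+o(1)}$, this internal memory changes the leading term exactly when $1/3<\alpha<1$. Once $\alpha\ge1/2$, it is as effective at leading order as any external reference.

We have not determined the shape of $D(t)$ inside the cutoff window. Time-varying weights and simultaneous swaps also lie outside the model treated here.
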